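\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Ghat}{\widehat G}
\newcommand{\sG}{\mathscr G}
\newcommand{\Normal}{\operatorname{Normal}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Posterior Concentration\\ for Bayesian Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In distribution regression, each predictor is a probability distribution that is seen only through a sample. Linero, Murray, and Bose showed that a fractional posterior built from the empirical distributions concentrates at the rate set by the prior mass near the truth, provided that the samples are large enough. We give a short, self-contained proof of their theorem. Comparing the surrogate likelihood with the true density of the errors lets a single calculation bound every moment of the likelihood ratio. The inequality $2 \le w + 1/w$ then turns two of these moments into a bound on the expected posterior mass, so no high-probability lower bound on the normalizing constant is needed. The proof uses no additional assumptions, and it strengthens convergence in probability to an exponential bound at each sample size.
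\end{abstract}

\section{Introduction}

We study the model $Y_i = f_{\psi_0}(G_i) + \varepsilon_i$, $i = 1, \ldots, N$, in which $G_i$ is a probability distribution and $f_\psi(G) = \int \psi \, dG$. In place of $G_i$, the analyst has the empirical distribution $\Ghat_i$ of a sample $X_{i1}, \ldots, X_{iM_i}$ from it. The DistBART method of \citet{linero2026} gives $\psi$ a Bayesian additive regression trees (BART) prior and substitutes $\Ghat_i$ for $G_i$ in the likelihood. Their main theoretical result, Theorem~2 of that paper, is a concentration rate for the resulting fractional posterior. It applies to every uniformly bounded prior with enough mass near $\psi_0$.

Their proof, the only earlier one that we know of, analyzes the numerator and the denominator of the posterior by different methods and accounts for the error in $\Ghat_i$ separately in each. In this note, we show that one calculation suffices.

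Our contributions are these:
\begin{itemize}
\item We prove the theorem at full strength, for every fractional power $0 < \eta < 1$ and with a fixed multiple of the rate as the radius. The whole proof is Appendix~\ref{app:proof}. It takes less than a page and invokes no result from Bayesian asymptotics.
\item The same proof gives a finite-sample exponential bound for arbitrary inner sample sizes $M_i$.
\item We show by example that, for general priors, the boundedness assumption cannot be deleted.
\end{itemize}

\section{Background}

\subsection{Concentration of Fractional Posteriors}

A posterior probability is a ratio $\int_A R \, d\Pi / \int R \, d\Pi$. When $R$ is a likelihood ratio raised to a power $\eta < 1$, its expectation is exponentially small far from the truth, and Fubini's theorem controls the numerator \citep{walker2001,zhang2006,bhattacharya2019}. We also use this idea. Existing arguments differ mainly in their treatment of the denominator.

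\paragraph{Second-Moment Bounds}
The usual method, as in \citet{ghosal2000}, restricts the prior to a neighborhood of the truth, applies Jensen's inequality, and controls the averaged log-likelihood ratio by Chebyshev's inequality. The general theorems of \citet{bhattacharya2019} and \citet{syring2023} rest on such a bound. They are centered at a minimizer of the risk, and $\psi_0$ need not be one once $\Ghat_i$ replaces $G_i$.

\paragraph{Information Inequalities}
\citet{zhang2006} and \citet{alquier2020} have short proofs of bounds on the expected posterior risk. Markov's inequality converts such a bound into expected posterior mass $O(U^{-2})$ outside radius $U\epsilon_N$. This does not vanish for fixed $U$, so it falls short of the theorem considered here. We borrow from \citet{zhang2006} the device of dividing by the true density even when it lies outside the model.

\paragraph{Exponential Bounds}
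Negative moments of the likelihood ratio give lower bounds on the denominator that fail with exponentially small probability; see \citet{shen2001}, \citet[Lemma~1]{xing2008}, and \citet{zhanggao2020}. These results are the closest antecedents of our argument, and the idea of using a negative moment comes from them. We put that moment directly into a pointwise bound on the posterior probability, which removes the exceptional event. For Gaussian regression with exactly observed covariates, \citet[Lemma~1]{nguyen2026} give an exponential concentration bound for the fractional posterior in R\'enyi divergence.

\subsection{The Existing Proof for Distribution Regression}

\citet{linero2026} divide the surrogate likelihood by its value at $\psi_0$. For the denominator, they follow the second-moment method. This requires the mean and variance of an averaged log-likelihood ratio, and hence fourth moments of three error terms. In the numerator, both likelihoods contain $\Ghat_i$, which produces a cross term. They separate it using Young's inequality and Cauchy--Schwarz, and bound the two resulting exponential moments by a convexity lemma. Markov's inequality and a restriction to a good event then join the two halves.

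Our proof keeps three elementary facts from theirs: the normal moment generating function, the variance of a sample mean, and the bound of an exponential by its chord (their Lemma~1, a device familiar from \citealp{hoeffding1963}). Each is used once, and none of the other steps is needed.

\section{Concentration from a Single Moment Bound}

We work under the three assumptions of \citet{linero2026}. As there, the $M_i$'s are nonrandom, and $\psi(x)$ is understood to be jointly measurable in $(\psi, x)$.

\begin{assumption}[Model]
\label{ass:model}
The $G_i$'s are independent draws from a law $\sG$ on the probability distributions on $[0,1]^P$. Given the $G_i$'s, the $X_{ij}$'s are independent with $X_{ij} \sim G_i$. The outcomes are $Y_i = f_{\psi_0}(G_i) + \varepsilon_i$, where the $\varepsilon_i$'s are independent $\Normal(0,1)$ variables that are independent of the $G_i$'s and $X_{ij}$'s.
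\end{assumption}

\begin{assumption}[Prior Thickness]
\label{ass:prior}
For constants $C_1, C_2 > 0$ and a sequence $\epsilon_N \downarrow 0$ with $N\epsilon_N^2 \to \infty$, we have $\Pi(\|\psi - \psi_0\|_\infty \le \epsilon_N) \ge C_1 e^{-C_2 N \epsilon_N^2}$. For some finite $B$, we have $\|\psi_0\|_\infty < B$ and $\Pi(\|\psi\|_\infty \le B) = 1$.
\end{assumption}

\begin{assumption}[Inner Sample Sizes]
\label{ass:inner}
The harmonic mean $\bar M_N = N / \sum_{i=1}^N M_i^{-1}$ satisfies $\bar M_N^{-1} = o(\epsilon_N^2)$.
\end{assumption}

Fix $0 < \eta < 1$. The fractional posterior is
\begin{align*}
\Pi_N^\star(A) = \frac{\int_A e^{\eta \ell(\psi)} \, d\Pi}{\int e^{\eta \ell(\psi)} \, d\Pi},
\qquad
\ell(\psi) = -\frac12 \sum_{i=1}^N \{Y_i - f_\psi(\Ghat_i)\}^2.
\end{align*}
We write $\E_0$ for expectation under Assumption~\ref{ass:model}, and $\|f\|_{L_2(\sG)}^2 = \int f(G)^2 \, \sG(dG)$.

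\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:prior} hold, and let $r_N = \max\{\epsilon_N, B \bar M_N^{-1/2}\}$. There is a constant $U$, depending only on $(\eta, B, C_2)$, such that
\begin{align}
\label{eq:finite}
\E_0 \, \Pi_N^\star\big(\|f_\psi - f_{\psi_0}\|_{L_2(\sG)} > U r_N\big) \le C_1^{-1} e^{-N r_N^2}.
\end{align}
If Assumption~\ref{ass:inner} also holds, then
\begin{align}
\label{eq:limit}
\Pi_N^\star\big(\|f_\psi - f_{\psi_0}\|_{L_2(\sG)} > U \epsilon_N\big) = o_P(1).
\end{align}
\end{theorem}

Statement~\eqref{eq:limit} is Theorem~2 of \citet{linero2026}. The proof in Appendix~\ref{app:proof} has two steps. First, we divide $e^{\ell(\psi)}$ by $e^{-\sum_i \varepsilon_i^2/2}$. This factor is unobserved, but it cancels from the posterior. The resulting ratio $L(\psi)$ involves only one error term for each group, so that $\E_0 L(\psi)^s$ can be bounded for all real $s$ at once. Second, for any positive weight $w(\psi)$ proportional to $e^{\eta\ell(\psi)}$ and any measurable sets $A$ and $K$, the inequality $2 \le w + 1/w$ gives
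\begin{align*}
2 \, \Pi(K) \, \Pi_N^\star(A) \le \int_A w \, d\Pi + \int_K w^{-1} \, d\Pi.
\end{align*}
The right side contains no ratio of integrals, and its expectation involves only the moments $s = \eta$ and $s = -\eta$.

\paragraph{Remark on the Errors}
The proof also covers the other error distributions mentioned by \citet{linero2026}. Suppose that $\E_0 e^{\lambda\varepsilon_i} \le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. This holds for $\Normal(0,\sigma^2)$ errors, and for mean-zero errors in $[-\sigma,\sigma]$ \citep{hoeffding1963}. Replace $s(s-1)$ by $s(s\sigma^2-1)$ throughout the proof, and the equality in \eqref{eq:moment} by an inequality. Theorem~\ref{thm:main} then follows for $0 < \eta < \sigma^{-2}$, which is the full range $0 < \eta < 1$ if $\ell$ is first divided by $\sigma^2$.

\paragraph{Remark on Boundedness}
\citet{linero2026} conjecture that the uniform bound on $\psi$ can be dispensed with. Appendix~\ref{app:bounded} gives a prior that meets every other condition and for which \eqref{eq:limit} fails. A theorem for arbitrary priors therefore needs some restriction of this kind.

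\section{Discussion}

\paragraph{Limitations}
Like the original theorem, Theorem~\ref{thm:main} requires $\eta < 1$ and takes prior thickness as a hypothesis; for its verification for tree ensembles, see \citet{linero2018}. Our counterexample does not decide whether truncation can be omitted for BART priors in particular. The value of $U$ in Appendix~\ref{app:proof} grows exponentially in $B^2$, unlike the one in the original proof. Appendix~\ref{app:constant} removes this growth from \eqref{eq:limit} in a few lines.

\paragraph{Extensions}
Nonlinear functionals can be treated in the same way. Suppose that the true functional $f_0$ and $\Pi$-almost every $f$ are bounded by $B$, that prior thickness holds in $L_2(\sG)$, and that $N^{-1}\sum_i \E_0\{f(\Ghat_i) - f(G_i)\}^2 \le \tau_N^2$ for $\Pi$-almost every $f$. With $\Delta_i = f(\Ghat_i) - f_0(G_i)$, the triangle inequality places $(N^{-1}\sum_i \E_0 \Delta_i^2)^{1/2}$ within $\tau_N$ of $\|f - f_0\|_{L_2(\sG)}$. Using this in place of \eqref{eq:mse} gives \eqref{eq:finite} with $r_N = \max\{\epsilon_N, \tau_N\}$ and a larger $U$.

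\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Write $\rho(\psi) = \|f_\psi - f_{\psi_0}\|_{L_2(\sG)}$. After discarding a $\Pi$-null set, every $\psi$ satisfies $\|\psi\|_\infty \le B$.

\subsection{Control of the Likelihood Ratio}

Fix $\psi$ and let $\Delta_i = f_\psi(\Ghat_i) - f_{\psi_0}(G_i)$. The $\Delta_i$'s are independent of each other and of the $\varepsilon_i$'s, and $\Delta_i^2 \le 4B^2$. Because $f_\psi(\Ghat_i) = M_i^{-1}\sum_j \psi(X_{ij})$, conditionally on $G_i$ the variable $\Delta_i$ has mean $f_\psi(G_i) - f_{\psi_0}(G_i)$ and variance at most $B^2/M_i$. Hence
\begin{align}
\label{eq:mse}
\rho(\psi)^2 \le \frac1N \sum_i \E_0 \Delta_i^2 \le \rho(\psi)^2 + \frac{B^2}{\bar M_N}.
\end{align}
Since $Y_i - f_\psi(\Ghat_i) = \varepsilon_i - \Delta_i$, the ratio $L(\psi) = e^{\ell(\psi)}/e^{-\sum_i \varepsilon_i^2/2}$ equals $\prod_i e^{\varepsilon_i\Delta_i - \Delta_i^2/2}$. For real $s$, let $c(s) = (e^{2s(s-1)B^2} - 1)/(4B^2)$. A convex function lies below its chord, so $e^{s(s-1)x/2} \le 1 + c(s)x$ for $0 \le x \le 4B^2$. Integrating out the $\varepsilon_i$'s therefore gives
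\begin{align}
\label{eq:moment}
\E_0 L(\psi)^s
= \prod_i \E_0 \, e^{s(s-1)\Delta_i^2/2}
\le \prod_i \{1 + c(s) \, \E_0\Delta_i^2\}
\le \exp\Big\{c(s) \sum_i \E_0\Delta_i^2\Big\}.
\end{align}

\subsection{Control of the Posterior}

The constants $a = -c(\eta)$ and $b = c(-\eta)$ are positive because $0 < \eta < 1$. Set
\begin{align*}
U = \sqrt{2(1 + b + C_2)/a}, \qquad A = [\rho > U r_N], \qquad K = [\rho \le \epsilon_N].
\end{align*}
Let $p = \Pi_N^\star(A)$, and let $w = tL^\eta$ for a constant $t > 0$. As a function of $\psi$, the weight $w$ is proportional to $e^{\eta\ell}$, so $p\int w \, d\Pi = \int_A w \, d\Pi$. Since $2 \le w + w^{-1}$ and $0 \le p \le 1$, we have $2p \le pw + w^{-1}$. Integrating this over $K$ yields
\begin{align}
\label{eq:pointwise}
2\,\Pi(K)\,p \le p\int w \, d\Pi + \int_K w^{-1} \, d\Pi = t\int_A L^\eta \, d\Pi + t^{-1}\int_K L^{-\eta} \, d\Pi.
\end{align}
By \eqref{eq:mse}, the sum $\sum_i \E_0\Delta_i^2$ is at least $U^2Nr_N^2$ on $A$ and at most $2Nr_N^2$ on $K$. Taking expectations in \eqref{eq:pointwise}, using Tonelli's theorem and \eqref{eq:moment} with $s = \pm\eta$, we obtain
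\begin{align*}
2\,\Pi(K)\,\E_0 p \le t \, e^{-aU^2Nr_N^2} + t^{-1}e^{2bNr_N^2}.
\end{align*}
For $t = e^{(b + aU^2/2)Nr_N^2}$, both terms equal $e^{(b - aU^2/2)Nr_N^2} = e^{-(1 + C_2)Nr_N^2}$. Since $\rho(\psi) \le \|\psi - \psi_0\|_\infty$ and $\epsilon_N \le r_N$, Assumption~\ref{ass:prior} gives $\Pi(K) \ge C_1e^{-C_2Nr_N^2}$. Thus $\E_0 p \le C_1^{-1}e^{-Nr_N^2}$, which is \eqref{eq:finite}.

Under Assumption~\ref{ass:inner}, $r_N = \epsilon_N$ for all large $N$. As $N\epsilon_N^2 \to \infty$, the left side of \eqref{eq:limit} tends to $0$ in mean, and hence in probability. \qed

\section{Details on Boundedness and the Constant}

The material in this section is not needed for Theorem~\ref{thm:main}.

\subsection{An Unbounded Prior}
\label{app:bounded}

The example rests on the familiar fact that a tall, narrow spike can have a large $L_2$ norm while barely affecting the likelihood; see, for instance, the discussion of clipping by \citet{nguyen2026}.

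Take $P = 1$, $\psi_0 = 0$, $M_i = i$, and $G_i = \delta_{Z_i}$ with the $Z_i$'s independent and uniform on $[0,1]$, so that $\Ghat_i = G_i$. With prior probability $1/2$, let $\psi$ be a constant $\theta$ drawn uniformly from $[-1,1]$. For each $k \ge 1$, give probability $1/\{2k(k+1)\}$ to $\psi_k(x) = 2^{k/2} \, 1(x \le 2^{-k})$, which has $\rho(\psi_k) = 1$. For $\epsilon_N = N^{-1/3}$ we have $\Pi(\|\psi\|_\infty \le \epsilon_N) = \epsilon_N/2 \ge e^{-N\epsilon_N^2}/2$ and $\bar M_N^{-1} = O(N^{-1}\log N) = o(\epsilon_N^2)$. So every assumption holds except the uniform bound on $\psi$.

The equality in \eqref{eq:moment} gives $\E_0 L(\theta)^\eta = e^{-N\eta(1-\eta)\theta^2/2}$, so the constant functions contribute $O_P(N^{-1/2})$ to $\int L^\eta \, d\Pi$. Now let $N \ge 2$ and $k = \lceil 2\log_2 N\rceil$. With probability at least $1 - 1/N$, no $Z_i$ lies in $[0, 2^{-k}]$. On that event $L(\psi_k) = 1$, and $\psi_k$ alone contributes $1/\{2k(k+1)\}$, which is of order $(\log N)^{-2}$. The posterior mass of the constant functions therefore vanishes, and $\Pi_N^\star(\rho = 1) \to 1$ in probability.

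\subsection{A Smaller Constant}
\label{app:constant}

Suppose that all three assumptions hold, and use $K = [\|\psi - \psi_0\|_\infty \le \epsilon_N]$ in Appendix~\ref{app:proof}. Let $\Delta_{i0}$ be the value of $\Delta_i$ at $\psi_0$, so that $\Delta_{i0}^2 \le 4B^2$ and $\E_0\Delta_{i0}^2 \le B^2/M_i$. On $K$ we have $\Delta_i^2 \le 2\epsilon_N^2 + 2\Delta_{i0}^2$. Since $\eta(1+\eta)/2 \le 1$, the equality in \eqref{eq:moment} and the chord bound for $e^{2x}$ give, uniformly on $K$,
\begin{align*}
\E_0 L(\psi)^{-\eta}
\le e^{2N\epsilon_N^2}\prod_i \E_0 \, e^{2\Delta_{i0}^2}
\le \exp\{2N\epsilon_N^2 + O(N/\bar M_N)\}
\le e^{4N\epsilon_N^2}
\end{align*}
for all large $N$. We may therefore replace $b$ by $2$, and \eqref{eq:limit} holds with $U^2 = 2(3 + C_2)/a$. For fixed $\eta$ and $C_2$, this is $O(1 + B^2)$.

\end{document}
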